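# A short proof of the Birke–Dette theorem on convex regression at points of positive curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birke and Dette estimate a convex regression function $m$ by isotonizing the derivative of a Nadaraya-Watson estimate and integrating it from a point $u_0$. We give a short proof of their theorem that the two estimates are first order equivalent at a point $x$. Let $m$ be strictly convex with $m''(x),m''(u_0)>0$, and let $m$, the positive design density and the boundary corrected third order kernel be three times continuously differentiable. If the regression bandwidth satisfies $h_r\to0$ and $nh_r^6\to\infty$, the estimates differ by $O_p(h_d^2)$, where $h_d$ is the bandwidth of the isotonization. Equivalence follows if $nh_rh_d^4\to0$. The proof consists of one deterministic inequality and a bias and variance calculation. The condition $m''(u_0)>0$ is used but not stated in the original preprint, and we show that it is necessary if also $nh_r^7=O(1)$.

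AMS Subject classification: 62G08, 62G20

Keywords and Phrases: convex regression, kernel smoothing, monotone rearrangement, integrated quantile function

## 1 Introduction

A kernel estimate of a convex function need not be convex, and one would like to restore the shape without changing the limit distribution. Birke and Dette (2005) do this by applying the smoothed rearrangement of Dette, Neumeyer and Pilz (2006) to the estimated derivative and integrating the result. Their main theorem says that this changes the estimate at a given point only by $o_p((nh_r)^{-1/2})$, where $h_r$ is the regression bandwidth. Birke (2009) treats the corresponding problem for densities. General limit theorems for unsmoothed rearrangements are due to Chernozhukov, Fernández-Val and Galichon (2010) and Anevski and Fougères (2019), while Dette, Kroll and Volgushev (2026) study flat targets. A first order limit theorem for the rearranged derivative is not enough here, because the derivative is estimated at the slower rate $(nh_r^3)^{-1/2}$. The original proof, which is the only one known to us, expands the inversion map to second order and controls a long list of remainders by uniform convergence rates.

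In this note we prove the theorem without expanding an inverse function. The difference of the two estimates is written exactly as $D(u_0)-D(x)$, where $D(a)$ is the minimum over a real parameter of a nonnegative expectation. Inserting the estimated slope at $a$ for the parameter bounds $D(a)$ by the area of a small triangle. The only stochastic input is the uniform consistency of the estimated second derivative. No rate is required for it, and we derive it from second moments.

The ingredients are classical. The minimum formula is a form of the duality between integrated quantile and distribution functions [see Ogryczak and Ruszczyński (2002), Rockafellar and Uryasev (2002) or Gushchin and Borzykh (2017)], and $D\ge0$ is a rearrangement inequality of the kind found in Hardy, Littlewood and Pólya (1952). The closest earlier argument is that of Wei and Zitikis (2022). They replace quantile expansions by an elementary inequality between integrated quantile and distribution functions, for a remainder which goes back to Vervaat (1972). It is also well known that derivatives of kernel estimates are uniformly consistent [see Schuster and Yakowitz (1979)], and that this makes a strict shape constraint asymptotically inactive [see e.g. Hall and Huang (2001)]. Our contribution is to combine these facts by evaluating the dual formula at the estimated slope, so that no linearization error arises.

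The result is stated in Section 2. Section 3 compares it with the original statement, which needs two corrections: its bandwidth conditions contradict each other, and it omits the condition $m''(u_0)>0$. All proofs are given in an Appendix, where Sections 4.1–4.3 contain the complete proof of the main theorem. Our comments and equation numbers refer to the preprint of July 1, 2005; we have not compared the journal version.

## 2 The convex estimate

The observations follow the model

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$

The $X_i$ are i.i.d. with a positive density $f$ on $[0,1]$. The errors are i.i.d., independent of the design, and satisfy $E\varepsilon_i=0$ and $E\varepsilon_i^2=1$. We assume that $m,f\in C^3[0,1]$ and that $\sigma$ is positive and continuous.

Let $K_r\in C^3(\mathbb R)$ be a third order kernel supported on $[-1,1]$, so that $\int K_r=1$ and $\int zK_r(z)dz=\int z^2K_r(z)dz=0$. The Nadaraya-Watson estimate is

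$$\hat m=\frac{\hat r}{\hat f},\qquad \hat r(u)=\frac1n\sum_{i=1}^n w(u,X_i)Y_i,\qquad \hat f(u)=\frac1n\sum_{i=1}^n w(u,X_i), \tag{2.2}$$

where $w(u,v)=h_r^{-1}K_r((u-v)/h_r)$ for $h_r\le u\le1-h_r$. We put $\hat m\equiv0$ if $\hat f$ has a zero. Birke and Dette assume a suitable boundary modification of the kernel without specifying one. We take this to mean that the smoothness and order of the kernel are preserved. That is, $w$ is $C^3$ in $u$ and, for a constant $C$ and all $u,v\in[0,1]$,

$$|\partial_u^kw(u,v)|\le Ch_r^{-k-1}I\{|u-v|\le Ch_r\},\qquad k=0,1,2,3, \tag{2.3}$$

$$\int_0^1w(u,v)p(v)\,dv=p(u)\qquad\text{for all polynomials } p \text{ of degree at most } 2. \tag{2.4}$$

Such weights are constructed in Example 3.1, and other modifications are covered by Remark 2.3.

The second kernel $K_d$ is a probability density on $[-1,1]$ with mean zero. (Birke and Dette use nonnegativity to obtain monotonicity, and the zero mean in their equation (6.15).) We need no smoothness of $K_d$. For a bandwidth $h_d>0$ define the distribution function

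$$\hat\psi(t)=\frac1{h_d}\int_0^1\int_{-\infty}^tK_d\Big(\frac{\hat m'(v)-u}{h_d}\Big)du\,dv \tag{2.5}$$

with inverse $\hat\psi^{-1}(z)=\inf\{t:\hat\psi(t)\ge z\}$. The convex estimate with initial point $u_0\in(0,1)$ is

$$\hat m_C(x,u_0)=\hat m(u_0)+\int_{u_0}^x\hat\psi^{-1}(z)\,dz. \tag{2.6}$$

Informally, this construction perturbs the slopes of $\hat m$ by at most $h_d$ and then sorts them. Sorting affects the integral over $[0,a]$ only through the slopes which are moved across $a$. If $\hat m'$ crosses the level $\hat m'(a)$ only at $a$, and does so with positive derivative, these slopes come from an interval of length $O(h_d)$ and differ from each other by $O(h_d)$. The integral should therefore change by $O(h_d^2)$. The precise statement uses the conditions

$$h_r\to0,\qquad nh_r^6\to\infty, \tag{2.7.a}$$

$$nh_rh_d^4\to0. \tag{2.7.b}$$

**Theorem 2.1.** *Suppose that the above assumptions on the model and the kernels hold, that $m$ is strictly convex, and that $x,u_0\in(0,1)$ satisfy $m''(x)>0$ and $m''(u_0)>0$. Under (2.7.a) there is a constant $c>0$, depending only on $m$, $x$ and $u_0$, such that*

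$$P\big(|\hat m_C(x,u_0)-\hat m(x)|\le h_d^2/c\big)\to1. \tag{2.8}$$

*If (2.7.b) also holds, then*

$$\hat m_C(x,u_0)-m(x)=\hat m(x)-m(x)+o_p\Big(\frac1{\sqrt{nh_r}}\Big). \tag{2.9}$$

**Corollary 2.2.** *Suppose that all assumptions of Theorem 2.1 hold, including (2.7.b), and that $nh_r^7=O(1)$ and $E\varepsilon_1^4<\infty$. Then*

$$\sqrt{nh_r}\,\big(\hat m_C(x,u_0)-m(x)-h_r^3b(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,\gamma(x)),$$

*where*

$$b=-\frac{(mf)'''-mf'''}{6f}\int z^3K_r(z)\,dz,\qquad \gamma=\frac{\sigma^2}{f}\int K_r^2(z)\,dz.$$

The minus sign in $b$, which is absent from the preprint, comes from the argument $(u-X_i)/h_r$ of the kernel.

**Remark 2.3.** The bound (2.8) holds for any preliminary estimate $\hat m\in C^1[0,1]$ such that, in probability, $\hat m'\to m'$ uniformly on $[0,1]$ and $\hat m''\to m''$ uniformly on fixed neighbourhoods of $x$ and $u_0$. This is shown at the end of Section 4.1. In particular, every boundary modification which keeps $\hat m'$ continuous and uniformly consistent is allowed. The original proof requires more than this in its equation (6.18).

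## 3 Further discussion

We now compare our assumptions with those of Theorem 2.1 in Birke and Dette (2005), beginning with the bandwidths. Their conditions (2.11.a)–(2.11.e) are

$$\text{(a) } h_r,h_d\to0,\qquad \text{(b) } nh_r,nh_d\to\infty,\qquad \text{(c) } h_d/h_r^{3/2}\to0,$$

$$\text{(d) } nh_r^7=O(1),\qquad \text{(e) } \frac{(\log h_r^{-1})^{3/2}}{nh_r^4h_d^2}\to0.$$

Conditions (a), (c) and (e) give $nh_r^6=nh_r^4h_d^2\,(h_r/h_d)^2\to\infty$. Conditions (c) and (d) give $nh_rh_d^4=nh_r^7(h_d/h_r^{3/2})^4\to0$. Thus they imply (2.7.a) and (2.7.b).

However, (c) and (d) also give $nh_r^4h_d^2=nh_r^7(h_d/h_r^{3/2})^2\to0$, which contradicts (e). Read literally, the printed theorem is therefore vacuously true. The bound for the term $B_n^{(1.1.2)}$ in their Section 6.3 suggests that the denominator in (e) should be $nh_r^5h_d$. With this correction the conditions are compatible, and they still imply ours, because $nh_r^6=nh_r^5h_d\,(h_r/h_d)\to\infty$. In fact the original proof uses both of our conditions directly: $nh_r^6\to\infty$ in the bound for $B_n^{(1.1.3)}$, and (2.7.b) in equation (6.22). The choice $h_r\asymp n^{-1/7}$, $h_d=h_r^{8/5}$ from their simulations satisfies (2.7.a) and (2.7.b).

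Next we check that a boundary modification with the properties (2.3) and (2.4) exists for every kernel $K_r$ as in Section 2.

**Example 3.1.** Let $h_r\le1/2$, and let $\rho\in C^\infty(\mathbb R)$ be positive on $(-1,1)$ and zero elsewhere. Put $w(u,v)=h_r^{-1}(K_r+\rho P_u)((u-v)/h_r)$, where the polynomial $P_u$ of degree at most two solves

$$\int_{(u-1)/h_r}^{u/h_r}z^j(K_r+\rho P_u)(z)\,dz=I\{j=0\},\qquad j=0,1,2.$$

These equations are equivalent to (2.4). The range of integration contains $[-1,0]$ or $[0,1]$, so the matrix of this linear system is uniformly positive definite. For $k\le3$ the matrix and the right hand side have $k$th derivatives in $u$ of order $O(h_r^{-k})$. The same is then true of the coefficients of $P_u$, which gives (2.3). Finally, $P_u=0$ for $h_r\le u\le1-h_r$.

It remains to discuss the initial point. The original statement allows any $u_0\in(0,1)$, but its proof divides by $m''(u_0)$ just before (6.22), and by $m''$ on the whole interval between $u_0$ and $x$ in Section 6.3. Theorem 2.1 permits zeros of $m''$ between the two points. The next result shows that a zero at $u_0$ cannot be permitted, whatever the method of proof.

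**Theorem 3.2.** *Suppose that the assumptions of Corollary 2.2 hold, except that $m''(u_0)=0$. Then for every $y>0$*

$$\liminf_{n\to\infty}P\Big(\sqrt{nh_r}\,\big(\hat m_C(x,u_0)-\hat m(x)\big)>y\Big)\ge1-\Phi\Big(\frac y{\sqrt{6\gamma(u_0)}}\Big)>0,$$

*where $\Phi$ is the standard normal distribution function. In particular, (2.9) fails.*

This applies, for instance, to $m(u)=(u-\frac12)^4$ with $u_0=\frac12$ and $x=\frac14$. Under the original assumptions with (e) corrected as above, the equivalence (2.9) thus holds if and only if $m''(u_0)>0$.

## 4 Appendix: Proofs

We write $h=h_r$ and $y^+=\max(y,0)$, and $\|\cdot\|$ denotes the supremum norm on $[0,1]$. Let $U$ be uniform on $[0,1]$ and let $Z$ be independent of $U$ with density $K_d$. For a fixed function $g\in C^1[0,1]$ let $Q$ be the quantile function of the bounded random variable

$$W=g'(U)-h_dZ,$$

and define

$$D_g(a)=g(a)-g(0)-\int_0^aQ(z)\,dz.$$

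### 4.1 Proof of Theorem 2.1.

We use two lemmas, which are proved in Sections 4.2 and 4.3.

**Lemma A.1.** *For every $a\in(0,1)$,*

$$D_g(a)=\min_{t\in\mathbb R}E\big[(W-t)^+I\{U\le a\}+(t-W)^+I\{U>a\}\big]. \tag{4.1}$$

*If, for some $c>0$,*

$$\frac{g'(v)-g'(a)}{v-a}\ge c\qquad\text{for all } v\in[0,1]\setminus\{a\}, \tag{4.2}$$

*then $0\le D_g(a)\le h_d^2/c$.*

**Lemma A.2.** *Under (2.7.a) we have $\|\hat f-f\|\to0$ and $\|\hat m''-m''\|\to0$ in probability.*

Fix the data and take $g=\hat m$. Given $U=v$, the variable $W$ has density $u\mapsto h_d^{-1}K_d((\hat m'(v)-u)/h_d)$. Hence $\hat\psi$ is the distribution function of $W$, so $Q=\hat\psi^{-1}$ and (2.6) reads

$$\hat m_C(x,u_0)-\hat m(x)=D_{\hat m}(u_0)-D_{\hat m}(x). \tag{4.3}$$

Let $a\in(0,1)$ satisfy $m''(a)>0$. The function $v\mapsto(m'(v)-m'(a))/(v-a)$, with value $m''(a)$ at $v=a$, is continuous on $[0,1]$, and it is positive because $m$ is strictly convex. Denote its minimum by $2c_a>0$. On the event $\|\hat m''-m''\|\le c_a$, the mean value theorem applied to $\hat m'-m'$ shows that $\hat m$ satisfies (4.2) with constant $c_a$. The two lemmas give

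$$P\big(0\le D_{\hat m}(a)\le h_d^2/c_a\big)\to1. \tag{4.4}$$

Taking $a=x$ and $a=u_0$ and using (4.3), we obtain (2.8) with $c=\min(c_x,c_{u_0})$. Condition (2.7.b) says that $h_d^2=o((nh)^{-1/2})$, and (2.9) follows. □

For Remark 2.3, use the mean value theorem only when $|v-a|\le\delta$, with $\delta>0$ small and fixed. For the other $v$ the difference quotients of $\hat m'$ and $m'$ differ by at most $2\|\hat m'-m'\|/\delta=o_p(1)$, so (4.4) still holds.

### 4.2 Proof of Lemma A.1.

Since $Q(U)$ and $W$ have the same distribution,

$$E(t-W)^+=\int_0^1(t-Q(z))^+dz\ \ge\ at-\int_0^aQ(z)\,dz.$$

Equality holds for $t=Q(a)$, because $Q$ is nondecreasing. Since $Z$ is centered and independent of $U$,

$$E\big[(W-t)I\{U\le a\}\big]=g(a)-g(0)-at.$$

Adding the two displays and using $(t-W)^++(W-t)=(W-t)^+$ proves (4.1). In particular, $D_g(a)\ge0$.

Now assume (4.2) and insert $t=g'(a)$. As $|Z|\le1$, we have $W-t\le h_d-c|U-a|$ if $U\le a$, and $t-W\le h_d-c|U-a|$ if $U>a$. Therefore

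$$D_g(a)\le\int_{\mathbb R}\big(h_d-c|v-a|\big)^+dv=\frac{h_d^2}c.\qquad\square$$

### 4.3 Proof of Lemma A.2.

Put $r=mf$. It suffices to show that $\hat r\to r$ and $\hat f\to f$ in $C^2[0,1]$ in probability, since $\min f>0$ and the quotient rule then gives the assertion for $\hat m''$. We treat $\hat r$. The argument for $\hat f$ is the special case $Y_i\equiv1$.

For the bias, differentiate (2.4) with $p$ fixed to obtain $\int_0^1\partial_u^kw(u,v)p(v)dv=p^{(k)}(u)$. Then choose for $p$ the second order Taylor polynomial of $r$ at $u$. Since $r(v)-p(v)=O(|v-u|^3)$, condition (2.3) yields, uniformly in $u$,

$$E\hat r^{(k)}(u)-r^{(k)}(u)=\int_0^1\partial_u^kw(u,v)\,(r-p)(v)\,dv=O(h^{3-k})=o(1),\qquad k=0,1,2.$$

For the random part $\xi=\hat r-E\hat r$, independence and (2.3) give, again uniformly in $u$,

$$E\big[\xi^{(k)}(u)^2\big]\le\frac1n\int_0^1\big(\partial_u^kw(u,v)\big)^2(m^2+\sigma^2)(v)f(v)\,dv=O\Big(\frac1{nh^{2k+1}}\Big),\qquad k=0,1,2,3.$$

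Every $\phi\in C^1[0,1]$ satisfies $\|\phi\|^2\le\int_0^1(\phi^2+2|\phi\phi'|)$, because the maximum of $\phi^2$ exceeds its mean by at most its total variation. With $\phi=\xi^{(k)}$ and the Cauchy-Schwarz inequality we obtain

$$E\|\xi^{(k)}\|^2=O\Big(\frac1{nh^{2k+2}}\Big)=O\Big(\frac1{nh^6}\Big)=o(1),\qquad k=0,1,2.$$

This proves the lemma and completes the proof of Theorem 2.1. □

### 4.4 Proof of Corollary 2.2.

By (2.9) the corollary follows from the usual central limit theorem for $\hat m$. We prove it in a joint form, which is also needed for Theorem 3.2.

**Lemma A.3.** *Assume (2.7.a), $nh^7=O(1)$ and $E\varepsilon_1^4<\infty$. Fix $a\in(0,1)$ and put $T_n(u)=\sqrt{nh}\,(\hat m(u)-m(u)-h^3b(a))$. Then $T_n(a-2h)$, $T_n(a)$ and $T_n(a+2h)$ converge jointly in distribution to three independent $\mathcal N(0,\gamma(a))$ variables.*

*Proof.* Let $u$ be one of the three points. For large $n$ the weights at $u$ are not modified, and with probability tending to one

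$$\hat f(u)\,(\hat m-m)(u)=\frac1{nh}\sum_{i=1}^nK_r\Big(\frac{u-X_i}h\Big)\big(m(X_i)-m(u)\big)+\frac1{nh}\sum_{i=1}^nK_r\Big(\frac{u-X_i}h\Big)\sigma(X_i)\varepsilon_i.$$

The first term has variance $O(h/n)$. By Taylor's formula its mean is

$$\int K_r(z)\big(r(u-hz)-m(u)f(u-hz)\big)dz=h^3f(a)b(a)+o(h^3).$$

The second term is $O_p((nh)^{-1/2})$. Since $\hat f(u)\to f(a)$ in probability and $\sqrt{nh}\,h^3$ is bounded,

$$T_n(u)=\frac1{f(a)\sqrt{nh}}\sum_{i=1}^nK_r\Big(\frac{u-X_i}h\Big)\sigma(X_i)\varepsilon_i+o_p(1).$$

The three leading terms are centered, and their variances tend to $\gamma(a)$. They are uncorrelated because the three kernel windows have disjoint interiors. The fourth moments of the normalized summands add up to $O(1/(nh))$. Lyapunov's theorem and the Cramér-Wold device give the assertion. □

### 4.5 Proof of Theorem 3.2.

Let $0<s<\min(a,1-a)$. For every $t$ the expectation in (4.1) is at least

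$$E\big[(W-t)I\{a-s<U\le a\}+(t-W)I\{a<U\le a+s\}\big].$$

The terms containing $t$ cancel, so

$$D_g(a)\ge2g(a)-g(a-s)-g(a+s).$$

Take $g=\hat m$, $a=u_0$ and $s=2h$. Since $m\in C^3[0,1]$ and $m''(u_0)=0$, Taylor's formula gives $2m(u_0)-m(u_0-2h)-m(u_0+2h)=o(h^3)$, which is $o((nh)^{-1/2})$. Hence

$$\sqrt{nh}\,D_{\hat m}(u_0)\ge2T_n(u_0)-T_n(u_0-2h)-T_n(u_0+2h)+o(1).$$

By Lemma A.3 the right hand side converges in distribution to $\mathcal N(0,6\gamma(u_0))$. On the other hand, $m''(x)>0$, so (4.4) and (2.7.b) give $\sqrt{nh}\,D_{\hat m}(x)=o_p(1)$. The assertion now follows from (4.3). □
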